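# A Sharp Initialization Threshold in Matrix Recovery and the Limits of Decomposing Excess Risk Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Teng, Ma and Yuan (2022) bound the excess risk of training on noisy labels by the excess risks of two other runs, one on clean labels and one on pure noise. They prove this decomposition for diagonal matrix recovery and support it experimentally for Gaussian measurements. We determine when it breaks down completely in the Gaussian model. Consider $n\asymp d$ measurements and gradient flow from a polynomially small initialization $\alpha I$. We prove that the flow learns part of a low-rank signal if and only if
$$\alpha^2\lesssim\big((\log d)^{3/2}/d\big)^{(\theta^2+1)/(\theta-1)^2},$$
where $\theta>1$ is an explicit signal-to-noise ratio. Above this scale, the flow interpolates the labels while staying near zero in Frobenius norm. Label noise moves the exponent. For a rank-one signal, there is therefore an initialization at which the clean run recovers the signal, the pure-noise run is always harmless, and the noisy run never learns anything. Such an initialization exists exactly when the noise variance is $\omega(1/\log d)$.

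## 1 Introduction

Understanding generalization requires understanding how training treats signal and noise. In linear regression the two do not interact, because gradient descent is linear in the labels. Teng, Ma and Yuan (2022) proposed that nonlinear models behave in approximately the same way. Their *Dynamics Decomposition Condition* (DDC) bounds the error on noisy labels by the errors on clean labels and on pure noise, plus a vanishing remainder.

They prove DDC for diagonal matrix recovery, where the coordinates decouple. For general matrix recovery with Gaussian measurements, they give numerical evidence in their Figure 3. This paper asks how far their theorem extends to that model.

The answer comes from a race. Early in training, the iterate is close to the exponential of a spiked random matrix. One outlying eigenvalue carries the signal and grows fastest. The remaining eigenvalues, the *bulk*, grow more slowly, but together they can fit all the labels at almost no cost in test error. If they finish first, learning stops. Label noise slows the outlier relative to the bulk, so it can change the winner even though it is harmless alone.

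Our results are the following.

- We locate the critical initialization scale up to a constant factor, for any fixed rank (Theorem 1). Above this scale we control the whole trajectory and identify its limit.
- We show that noise of variance $\omega(1/\log d)$ can turn recovery of a rank-one signal into failure at every stopping time, and that variance $O(1/\log d)$ cannot (Theorem 2). The remainder in DDC must then be as large as the error of the zero estimator.

### 1.1 Related Work

**Matrix Recovery.** Gunasekar et al. (2017) used the matrix exponential form of the flow for commuting measurements. Li, Ma and Zhang (2018) and Stöger and Soltanolkotabi (2021) proved recovery from sufficiently small initializations, and Ding et al. (2022) treated noisy labels. Our proof of recovery follows Stöger and Soltanolkotabi in passing from a spectral phase to a local one. These works give sufficient conditions on $\alpha$. Xiong, Ding and Du (2023) give lower bounds on the speed of convergence. We know of no earlier result locating the critical scale.

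**Kernel and Rich Regimes.** Chizat, Oyallon and Bach (2019) and Woodworth et al. (2020) explain how large initialization leads to kernel behavior. Our failure regime is different, since the trace of the iterate grows by a power of $d$. We use their kind of kernel argument only in the last stage of training. A race between signal learning and memorization also drives the analysis of convolutional networks by Cao et al. (2022).

**High-dimensional Dynamics.** Martin, Biroli and Bach (2026) study quadratic networks with $n\asymp d^2$ and targets of extensive rank, partly by non-rigorous methods. Coeurdoux, Ferré and Bouchaud (2026) study outliers along a linear gradient flow. The outlier transition itself goes back to Baik, Ben Arous and Péché (2005).

## 2 Preliminary

**Data distribution.** Let $\mathbb S$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product. The signal $X^\star\succeq0$ is deterministic and has rank at most $r$, where $r\ge1$ is fixed. We observe
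$$y_i=\langle A_i,X^\star\rangle+\varepsilon_i,\qquad i\le n.$$
The $A_i$ are standard Gaussian vectors in $\mathbb S$, that is, symmetric parts of matrices with i.i.d. $\mathcal N(0,1)$ entries. The $\varepsilon_i$ are $\mathcal N(0,\nu^2)$, and all these variables are independent. Write $\mathcal AX=n^{-1/2}(\langle A_i,X\rangle)_{i\le n}$ and $z=y/\sqrt n$.

**Excess Risk.** Gradient flow on $\frac14\|z-\mathcal A(UU^\top)\|^2$ over $U\in\mathbb R^{d\times d}$ is
$$\dot U_t=G_tU_t,\qquad G_t=\mathcal A^*(z-\mathcal AX_t),\qquad X_t=U_tU_t^\top,\qquad U_0=\alpha I.$$
Its excess risk is $\mathrm{ER}(t)=\|X_t-X^\star\|_F^2$.

**VER and BER.** Following Teng, Ma and Yuan, we call this run *standard training*. *Bias training* $X^b_t$ uses the labels $\langle A_i,X^\star\rangle$, and *variance training* $X^v_t$ uses the labels $\varepsilon_i$. Their excess risks are $\mathrm{BER}(t)=\|X_t^b-X^\star\|_F^2$ and $\mathrm{VER}(t)=\|X^v_t\|_F^2$. DDC at time $T$ reads
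$$\sqrt{\mathrm{ER}(T)}\le a\Big(\sqrt{\mathrm{VER}(T)}+\sqrt{\mathrm{BER}(T)}\Big)+\frac{C_1}{\sqrt T}+\frac{C_2}{\sqrt n}.\tag{1}$$

**Assumption 1.** The parameters may depend on $d$, which tends to infinity. We have $n\asymp d$ and $\zeta:=(\|X^\star\|_F^2+\nu^2)^{1/2}\asymp1$. The initialization is *admissible*: $d^{-\gamma_2}\le\alpha^2\le d^{-\gamma_1}$ for some constants $1<\gamma_1\le\gamma_2$.

The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the constants in the hypotheses. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_p$ for the Schatten $p$-norm. "W.h.p." means with probability tending to one.

**Techniques from random matrix theory.** A GOE matrix $W$ is symmetric, with independent centered Gaussian entries of variance $1/d$ above the diagonal and $2/d$ on it. Let $\mu_{sc}$ be the semicircle law on $[-2,2]$, and define $\chi_j$ by $\mu_{sc}([\chi_j,2])=j/d$. Eigenvalues are listed in decreasing order.

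**Proposition 1** (from Erdős, Yau and Yin, 2012). *W.h.p., $\max_j|\lambda_j(W)-\chi_j|\le d^{-1/2}$.*

**Proposition 2** (from Knowles and Yin, 2013, Theorem 2.7). *Let $Q\neq0$ be a deterministic orthogonal projection of fixed rank, and let $1+d^{-1/4}\le\vartheta\lesssim1$. W.h.p., $|\lambda_1(W+\vartheta Q)-\vartheta-\vartheta^{-1}|\le d^{-1/3}$.*

**Proposition 3** (from Davidson and Szarek, 2001). *Let $N\ge m$. With probability at least $1-2e^{-x^2/2}$, all singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt N$.*

**Proposition 4** (from Candès and Plan, 2011). *If $n/d$ exceeds an absolute constant, then w.h.p. $\big|\|\mathcal AY\|^2-\|Y\|_F^2\big|\le\|Y\|_F^2/32$ for all $Y\in\mathbb S$ of rank at most three.*

## 3 The Critical Initialization Scale

**Settings.** Define
$$\kappa=\sqrt{\frac d{2n}},\qquad\theta=\frac{\|X^\star\|}{\kappa\zeta},\qquad\rho=\begin{cases}\theta+\theta^{-1},&\theta>1,\\2,&\theta\le1,\end{cases}\qquad D=\frac d{(\log d)^{3/2}}.$$
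The race is decided by
$$\Lambda=\alpha^2(\alpha^2D)^{-\rho/2},$$
which is the size the outlier would have when the bulk fits the labels. If $\theta\le1$, then $\Lambda=1/D$. If $\theta>1$, then
$$\Lambda=\Big(\frac{\alpha_\star}\alpha\Big)^{\rho-2},\qquad\alpha_\star^2=D^{-\gamma_\star},\qquad\gamma_\star=\frac\rho{\rho-2}=\frac{\theta^2+1}{(\theta-1)^2}.$$
Finally, put $\hat z=z/\|z\|$, $M=\mathcal A^*\hat z$ and $Z(s)=\alpha^2e^{2sM}$.

**Theorem 1** (Initialization Threshold). *There are absolute constants $\theta_0\ge100$ and $C_0$ such that, under Assumption 1, the following hold w.h.p.*

*(a) If $\Lambda\to0$, then $X_t$ converges to an interpolator $X_\infty$, and*
$$\sup_{t\ge0}\|X_t\|_F\asymp\|X_\infty\|_F\asymp\Lambda+D^{-1/2}.$$
*Moreover, $\|X_\infty-Z(s_\infty)\|_p=o(\|Z(s_\infty)\|_p)$ for all $p\in[1,\infty]$, where $s_\infty$ solves $\langle M,Z(s_\infty)\rangle=\|z\|$.*

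*(b) If $\Lambda\gtrsim1$, then $\inf_t\mathrm{ER}(t)\le\|X^\star\|_F^2-c$.*

*(c) Suppose that $\Lambda\to\infty$, that $X^\star=uu^\top$ with $\|u\|=1$, and that $\theta\ge\theta_0$. Put $B=\Lambda^{-2/\rho}$ and $T_0=\log(1/\alpha)/(1+\theta^{-2})$. Then*
$$\mathrm{ER}\Big(T_0+\sqrt{\log(1/B)}\Big)\le C_0\frac{\nu^2d}n+o(1).$$
*If also $\nu=0$, then $\mathrm{ER}(t)\lesssim B^2$ whenever $4\log(1/B)\le t-T_0\le B^{-1/2}$.*

Thus, when $\theta\ge1+c$, some stopping time improves on the zero estimator by a constant exactly when $\alpha\lesssim\alpha_\star$. Taking $X^\star=0$ in (a) shows that pure noise is interpolated benignly, with peak excess risk of order $(\log d)^{3/2}/d$.

<u>Comparison with recovery guarantees.</u> For orthonormal initialization, Stöger and Soltanolkotabi (2021) require $\alpha^2\lesssim d^{-2}$. For the Gaussian flow, the true exponent is $\gamma_\star=1+2/\theta+O(\theta^{-2})$, which depends on both the sample size and the noise. Their theorem covers discrete steps and general restricted isometries, while ours does not.

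**Proof Sketch.** The full proof is in Appendix A. We compare the flow with the curve $Z(s)$. Let $\lambda_j,w_j$ be the eigenpairs of $M$. Put $\Pi_k=\sum_{j\le k}w_jw_j^\top$ and $P=I-\hat z\hat z^\top$. The first lemma describes how the measurements act along the curve.

**Lemma 1.** *There are constants $K,k_0$ such that, w.h.p.:*

1. *$\|\mathcal A^*v\|\le K\|v\|$ and $\|\mathcal AY\|\le K\|Y\|_1$ for all $v\in\mathbb R^n$ and $Y\in\mathbb S$.*
2. *Up to errors $O(d^{-1/3})$, we have $\|z\|=\zeta$, $\lambda_1=\kappa\rho$, and $\lambda_j=\kappa\chi_j$ for $j>r$. At least $d/10$ eigenvalues are at least $\kappa$. Also $w_1^\top X^\star w_1\ge\kappa\zeta(\rho-2)-o(1)$.*
3. *$\|P\mathcal AZ(s)\|\lesssim\|Z(s)\|_F$ for all $s$.*
4. *$\|(\mathcal A^*v)\Pi_k\|_F^2\gtrsim k\|v\|^2$ for all $v$ and all $k_0\le k\le d$.*

The second lemma decides the race. Write $\tau(s)=\operatorname{tr}Z(s)$ and $h(s)=\langle M,Z(s)\rangle$. Let $\ell(s)=\|Z(s)\|$ be the leading eigenvalue, and let $b(s)=\alpha^2\sum_{j>r}e^{2s\lambda_j}$ be the trace of the bulk.

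**Lemma 2.** *On the event of Lemma 1, for large $d$:*

1. *For $0\le s'\le s$, we have $\tau(s')\le11e^{-2\kappa(s-s')}\tau(s)$. The same holds with $\|Z\|_F$ in place of $\tau$.*
2. *If $s\ge0$ and $1/\log d\le\tau(s)\le\log d$, then $s\asymp\log d$, and at this $s$,*
$$\tau\asymp\ell+b,\qquad\ell\asymp\Lambda b^{\rho/2},\qquad\|Z\|_F\asymp\ell+b/\sqrt D.$$
3. *The function $h$ is strictly increasing, $s_\infty>0$ exists, and $\tau(s_\infty)\asymp1$.*

The third lemma bounds *relative* errors. Its bound does not grow with $s_t$, which will be of order $\log d$.

**Lemma 3.** *Let $s_t$ be nondecreasing and absolutely continuous, with $s_0=0$. Write $G_t=\dot s_tM+E_t$ and $\eta_t=\int_0^t\|E_{t'}\|\,dt'$. For all $p\in[1,\infty]$,*
$$\|X_t-Z(s_t)\|_p\le(e^{2\eta_t}-1)\|Z(s_t)\|_p,\qquad\mathsf e_2(X_t)\le e^{4\eta_t}\,\mathsf e_2(Z(s_t)),$$
*where $\mathsf e_2(X)=\sum_{i<j}\lambda_i(X)\lambda_j(X)$.*

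If $\Lambda\to0$, we follow the curve until the residual is small, and then Lemma 1(4) forces exponential convergence. If $\Lambda\to\infty$, the bound on $\mathsf e_2$ shows that the iterate becomes nearly rank one, and a local argument finishes the proof. ∎

## 4 Decomposition under General Matrix Recovery

Standard training and bias training have different values of $\theta$, and hence different critical scales. The decomposition fails between them.

**Definition 1** (Complete Failure). The decomposition *fails completely* at $\alpha$ if, for some deterministic times $T\to\infty$,
$$\mathrm{BER}(T)\to0,\qquad\sup_{t\ge0}\mathrm{VER}(t)\to0,\qquad\sup_{t\ge0}\big|\mathrm{ER}(t)-\|X^\star\|_F^2\big|\to0$$
in probability.

**Theorem 2** (Noise Threshold for the Decomposition). *Let $X^\star=uu^\top$ with $\|u\|=1$. Let $\theta_0^2d\le n\lesssim d$ and $0<\nu\le1$. The decomposition fails completely at some admissible $\alpha$ if and only if*
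$$\nu^2\log d\to\infty.$$
*In that case, one can choose $\alpha$ and $T\ge d^{c\nu^2}$ so that, w.h.p.,*
$$\mathrm{BER}(T)\le d^{-c\nu^2},\qquad\sup_t\mathrm{VER}(t)\asymp\frac{\nu^2(\log d)^{3/2}}d,\qquad\sup_t|\mathrm{ER}(t)-1|\le d^{-c\nu^2}.$$

The proof is in Appendix B. The data remain informative in this example. If $\nu\to0$, Theorem 1(c) shows that standard training on the same data reaches excess risk $o(1)$ from a smaller $\alpha$.

<u>Comparison with DDC.</u> If (1) holds in this example with $a+C_1=o(d^{c\nu^2/2})$, then $C_2/\sqrt n\ge1-o(1)$. For fixed $\nu$, even coefficients growing like a small power of $d$ therefore leave the bound vacuous. The estimates on ER and VER are uniform in time, so comparing the three runs at different times does not help.

<u>Comparison with the diagonal case.</u> The remainder in Lemma 4 of Teng, Ma and Yuan is the statistical error multiplied by $\log(1/\alpha^2)$. The analogous remainder here is $L\nu\sqrt{d/n}$. For bounded $a$ and $C_1$, Theorem 2 rules out $L=o(\sqrt{\log d})$, equivalently $L=o(\sqrt{\log(1/\alpha)})$: choose $\nu$ with $L\nu\to0$ and $\nu^2\log d\to\infty$. It does not rule out $L=\log(1/\alpha^2)$, but that remainder diverges throughout the failure regime.

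**Remark:** Our results concern gradient flow from an admissible multiple of the identity. In the critical window $\Lambda\asymp1$, we prove partial learning but do not compute the best risk. For higher rank, we do not determine how many components are learned below $\alpha_\star$.

# Supplementary Materials

## A Proof for the Critical Initialization Scale

### A.1 Proof of Theorem 1

We work on the event of Lemma 1. In each part, $\delta\in(0,1/2)$ is a small constant, fixed before $d\to\infty$. In (a) and (b), constants do not depend on $\delta$ unless indicated.

**Part (a).** Apply Lemma 2(2) at $s_\infty$. Since $b\lesssim1$, we have $\ell\to0$. Hence $b\asymp1$, $\ell\asymp\Lambda$, and
$$f:=\|Z(s_\infty)\|_F\asymp\Lambda+D^{-1/2}\to0.$$
By Lemma 2(1), $\tau\lesssim1$ and $\|Z\|_F\lesssim f$ on $[0,s_\infty]$. Their integrals over this interval obey the same bounds.

Define $\bar s$ by $h(\bar s)=(1-\delta)\|z\|$. It is positive because $|h(0)|\le Kd\alpha^2\to0$. Let $s_t$ solve $\dot s=\|z\|-h(s)$ from $s_0=0$ until the time $\bar t$ at which it reaches $\bar s$, and keep it constant afterwards. We apply Lemma 3 with this $s_t$.

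*Step 1: following the curve.* For $t\le\bar t$ and $Z=Z(s_t)$, we have $z-\mathcal AZ=\dot s_t\hat z-P\mathcal AZ$. Therefore
$$E_t=-\mathcal A^*P\mathcal AZ-\mathcal A^*\mathcal A(X_t-Z).$$
As long as $\eta_t\le1$, Lemmas 1 and 3 give
$$\dot\eta_t\lesssim\|Z(s_t)\|_F+\tau(s_t)\eta_t.$$
Since $\dot s_t\ge\delta\|z\|$, a change of variables gives
$$\int_0^{\bar t}\|Z(s_t)\|_F\,dt\lesssim f/\delta,\qquad\int_0^{\bar t}\tau(s_t)\,dt\lesssim1/\delta.$$
By Grönwall's inequality and continuity, $\eta_{\bar t}\le C\delta^{-1}e^{C/\delta}f=o(1)$. Put $\bar Z=Z(\bar s)$ and $R_t=z-\mathcal AX_t$. Then
$$\|R_{\bar t}\|\le\delta\|z\|+\|P\mathcal A\bar Z\|+K\|X_{\bar t}-\bar Z\|_1=\delta\|z\|+o(1).$$

*Step 2: a kernel lower bound.* Let $x_1\ge\dots\ge x_d$ be the eigenvalues of $\bar Z$, and set $x_{d+1}=0$. Then $\bar Z=\sum_k(x_k-x_{k+1})\Pi_k$. For $H=\mathcal A^*v$, Lemma 1(4) gives
$$\operatorname{tr}(H\bar ZH)\gtrsim\|v\|^2\sum_{k\ge k_0}k(x_k-x_{k+1})\ge\|v\|^2\big(\tau(\bar s)-k_0x_1\big)\gtrsim\|v\|^2.$$
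The last step uses $\tau(\bar s)\ge h(\bar s)/K\gtrsim1$ and $x_1\lesssim f$.

For $t\ge\bar t$ with $\eta_t\le1$, Lemma 3 gives $|\operatorname{tr}(H(X_t-\bar Z)H)|\lesssim\eta_t\|v\|^2$. So there are constants $\mu,\eta_*\in(0,1)$, independent of $\delta$, such that
$$\operatorname{tr}(G_tX_tG_t)\ge\mu\|R_t\|^2\qquad\text{whenever }t\ge\bar t\text{ and }\eta_t\le\eta_*.$$

*Step 3: all later times.* Since $\dot X=GX+XG$,
$$\frac d{dt}\|R_t\|^2=-4\operatorname{tr}(G_tX_tG_t).$$
After $\bar t$, we have $E_t=G_t$. As long as $\eta_t\le\eta_*$, the residual decays at rate $2\mu$, so
$$\eta_t\le\eta_{\bar t}+\frac K{2\mu}\|R_{\bar t}\|\le C\delta+o(1).$$
For small $\delta$, this is less than $\eta_*/2$. By continuity, the bound holds for all $t$.

It follows that $R_t\to0$ and $\int_0^\infty\|G_t\|\,dt<\infty$, so $X_t$ converges to an interpolator. Lemma 3 gives $\sup_t\|X_t\|_F\lesssim f$ and $\|X_\infty-\bar Z\|_p\lesssim\delta\|\bar Z\|_p$.

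On $[\bar s,s_\infty]$, the Cauchy–Schwarz inequality gives $h'=2\operatorname{tr}(M^2Z)\ge2h^2/\tau\gtrsim1$. Hence $s_\infty-\bar s\lesssim\delta$. Since $\bar Z=e^{-2(s_\infty-\bar s)M}Z(s_\infty)$, we obtain
$$\|X_\infty-Z(s_\infty)\|_p\lesssim\delta\|Z(s_\infty)\|_p.$$
As $\delta$ is arbitrary, this proves the last claim of (a). The case $p=2$ gives $\|X_\infty\|_F\asymp f$.

**Part (b).** We have
$$1\lesssim\Lambda=D^{-1}(\alpha^2D)^{-(\rho-2)/2}\le D^{-1}d^{\gamma_2(\rho-2)/2}.$$
Thus $\rho-2\gtrsim1$, and Lemma 1(2) gives $w_1^\top X^\star w_1\ge c$.

Now take $s_t=\|z\|t$, and let $t_1$ be the first time at which $\tau(s_t)=\delta$. Here $E_t=-\mathcal A^*\mathcal AX_t$, so $\dot\eta_t\le K^2e^{2\eta_t}\tau(s_t)$. Integrating with Lemma 2(1) gives $1-e^{-2\eta_{t_1}}\lesssim\delta$. For small $\delta$, therefore,
$$\eta_{t_1}\lesssim\delta.\tag{2}$$

Evaluate $Z,\ell,b$ at $s_{t_1}$. We have $\ell+b\asymp\delta$ and $\ell\gtrsim b^{\rho/2}$. Hence $\ell\ge c_\delta>0$, and then $\|Z\|_F\lesssim\ell\le\delta$ for large $d$. Using $Z\succeq\ell w_1w_1^\top$, (2) and Lemma 3,
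$$\langle X^\star,X_{t_1}\rangle\ge(c-C\delta)\ell,\qquad\|X_{t_1}\|_F^2\le C\delta\ell.$$
For small $\delta$, this gives $\mathrm{ER}(t_1)\le\|X^\star\|_F^2-c\,c_\delta$.

**Part (c).** Take $r=1$. Here $\kappa\zeta=1/\theta$, so $\kappa$ and $\nu\kappa$ are at most $1/\theta_0$. For large $\theta_0$, Proposition 4 and polarization give, w.h.p.,
$$\|\mathcal A^*\mathcal AY-Y\|\le\|Y\|_F/32\qquad\text{for all }Y\in\mathbb S\text{ of rank at most two.}\tag{3}$$
Given $\varepsilon$, the matrix $\mathcal A^*\varepsilon$ is $\kappa\|\varepsilon\|$ times a GOE matrix. Hence $\|\mathcal A^*\varepsilon\|/\sqrt n\le3\nu\kappa$ w.h.p.

*Step 1: the iterate at $t_1$.* Keep $t_1$ from part (b). Since $\ell+b=\delta$ and $\Lambda\to\infty$, Lemma 2(2) gives $\ell\to\delta$ and $b\lesssim B$. The identity $\ell=\alpha^2e^{2\lambda_1\|z\|t_1}$, Lemma 1(2) and $\zeta\kappa\rho=1+\theta^{-2}$ give $t_1=T_0+O_\delta(1)$.

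Write $X_{t_1}=qq^\top+Y$, where $qq^\top$ is the top eigencomponent. By (2) and Lemma 3,
$$\|X_{t_1}-\delta w_1w_1^\top\|\le C\delta^2+o(1).$$
So $\|q\|^2\in[\delta/2,2\delta]$, and the lines through $q$ and $w_1$ make an angle $O(\delta)$. Lemma 1(2) gives $\langle u,w_1\rangle^2\ge(1-1/\theta)^2-o(1)$. Fix $\delta$ small and choose the sign of $q$ so that its angle with $u$ is acute, with tangent $\varphi<1/4$. From now on, constants may depend on $\delta$. By Lemma 3,
$$\|q\|^2\operatorname{tr}Y\le\mathsf e_2(X_{t_1})\lesssim\mathsf e_2(Z)\le\delta b,$$
so $\operatorname{tr}Y\lesssim B$.

*Step 2: local dynamics.* For $t\ge t_1$, let $\dot q=Gq$ and $\dot Y=GY+YG$. Then $X=qq^\top+Y$, $Y\succeq0$ and $q\ne0$. Put
$$m=\|q\|^2,\qquad F=\|uu^\top-qq^\top\|_F,\qquad\xi=3\nu\kappa+K^2\operatorname{tr}Y.$$
By (3), $G=uu^\top-qq^\top+\Delta$ with $\|\Delta\|\le F/32+\xi$.

Work on the maximal interval starting at $t_1$ on which $\operatorname{tr}Y\le\sqrt B$. There $\xi\le1/32$ for large $d$. In the region $\varphi\le1/4$, $m\le2$, we have
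$$F^2=(1-m)^2+\frac{2m\varphi^2}{1+\varphi^2}\le4,$$
so $\|\Delta\|<1/10$.

The components of $q$ along $u$ and orthogonal to $u$ satisfy
$$\dot q_\parallel=(1-m)q_\parallel+u^\top\Delta q,\qquad\dot q_\perp=-mq_\perp+(I-uu^\top)\Delta q.$$
Since $\varphi=\|q_\perp\|/q_\parallel$, it follows that, almost everywhere,
$$\dot\varphi\le-\varphi+2\|\Delta\|,\qquad\dot m=2m\Big(\frac1{1+\varphi^2}-m+\frac{q^\top\Delta q}m\Big).$$
The right sides are negative at $\varphi=1/4$ and at $m=2$, respectively. So the flow stays in the region.

For $\omega=1/m-1$, we get
$$\dot\omega=-2\omega+2(1+\omega)\Big(\frac{\varphi^2}{1+\varphi^2}-\frac{q^\top\Delta q}m\Big),\qquad\frac d{dt}|\omega|\le-|\omega|+\frac\varphi2+2\|\Delta\|.$$
Let $\Psi=|\omega|+\varphi$. Then $F\le2\Psi$, and
$$\dot\Psi\le-\Psi/2+4\|\Delta\|\le-\Psi/4+4\xi.$$
Consequently,
$$\Psi_t\le Ce^{-(t-t_1)/4}+16\sup_{[t_1,t]}\xi.\tag{4}$$

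*Step 3: the bulk stays small.* We have $\frac d{dt}\operatorname{tr}Y\le2\|G\|\operatorname{tr}Y$ and $\|G\|\lesssim\Psi+\xi$. Thus (4) gives
$$\operatorname{tr}Y_t\lesssim B\exp\big(C(\nu\kappa+\sqrt B)(t-t_1)\big).\tag{5}$$
For $t\le T_0+\sqrt{\log(1/B)}$, the right side is $o(\sqrt B)$. So the interval extends to that time, and there
$$\|X_t-X^\star\|_F\le2\Psi_t+\operatorname{tr}Y_t\le96\nu\kappa+o(1).$$
This proves the first claim.

If $\nu=0$, then (5) gives $\operatorname{tr}Y_t\lesssim B$ up to time $T_0+B^{-1/2}$, so the interval extends that far. Then (4) gives $\Psi_t\lesssim B$ once $t\ge T_0+4\log(1/B)$. This proves the second claim. ∎

### A.2 Proof of Lemma 1

**(1)** For fixed unit vectors $v\in\mathbb R^n$ and $w\in\mathbb R^d$, the variable $w^\top(\mathcal A^*v)w$ is $\mathcal N(0,1/n)$. A union bound over $1/4$-nets of sizes $9^n$ and $9^d$ gives the first inequality, with $K\lesssim\sqrt{1+d/n}$. The second follows by duality.

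**Conditioning.** Let $S=X^\star/\|X^\star\|_F$, or any fixed unit element of $\mathbb S$ if $X^\star=0$. Let $g=\mathcal AS$, let $g'$ be an independent copy of $g$, and define
$$\mathcal BY=\mathcal AY+\langle S,Y\rangle(g'-g).$$
Then $\mathcal B$ has the law of $\mathcal A$ and is independent of $(g,\varepsilon)$. The vector $z=\|X^\star\|_F\,g+\varepsilon/\sqrt n$ is a function of $(g,\varepsilon)$. Therefore $\mathcal B^*\hat z=\kappa W$ for a GOE matrix $W$, and
$$M=\kappa W+\big(\langle g,\hat z\rangle-\kappa\langle S,W\rangle\big)S.$$
Conditionally on $(g,\varepsilon,W)$, the matrix $M$ is fixed. Under the same conditioning, $P\mathcal B:\mathbb S\to\hat z^\perp$ has i.i.d. $\mathcal N(0,1/n)$ entries in orthonormal bases. Also $\|g-g'\|\le2$ w.h.p.

**(2)** The quantities $\|z\|-\zeta$, $\langle g,z\rangle-\|X^\star\|_F$ and $\langle S,W\rangle$ are all $O(d^{-1/2})$ in probability. So, w.h.p.,
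$$\|M-\kappa(W+H)\|\le d^{-1/3},\qquad H=\frac{X^\star}{\kappa\zeta},\qquad\|H\|=\theta.\tag{6}$$

For a rank-$r$ projection $Q$, we have $H\preceq\max(\theta,1+d^{-1/4})Q$. Proposition 2 then gives $\lambda_1(W+H)\le\rho+O(d^{-1/3})$. If $\theta\ge1+d^{-1/4}$, the matching lower bound follows from Proposition 2 applied to the top eigencomponent of $H$. Otherwise $\rho\le2+d^{-1/2}$, and it follows from $H\succeq0$ and Proposition 1.

For $j>r$, interlacing gives $\lambda_j(W)\le\lambda_j(W+H)\le\lambda_{j-r}(W)$. Consecutive $\chi_j$ differ by $O(d^{-2/3})$, so Proposition 1 locates $\lambda_j$. The eigenvalue count follows from $\mu_{sc}([1,2])>0.19$.

Finally, test (6) against $w_1$ and use $w_1^\top Ww_1\le2+o(1)$ to obtain the overlap bound.

**(3)** Every $Z(s)$ lies in the $d$-dimensional span of the matrices $w_jw_j^\top$. By conditioning and Proposition 3, $P\mathcal B$ has bounded norm on this span. Replacing $\mathcal B$ by $\mathcal A$ adds at most $2$ to that norm.

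**(4)** Write $v=\beta\hat z+v_\perp$ with $v_\perp\perp\hat z$. Consider the entries $w_j^\top(\mathcal B^*v_\perp)w_i$ with $i\le k$ and $j>i$. There are $N_k\ge k(d-1)/2$ of them. Conditionally, they form the image of $v_\perp$ under an $N_k\times(n-1)$ matrix with i.i.d. $\mathcal N(0,1/(2n))$ entries.

Apply Proposition 3 with $x=\sqrt d$ and take a union bound over $k\ge k_0$, where $k_0$ is a large constant. W.h.p., this image has norm at least $c\sqrt k\|v_\perp\|$ for all such $k$ and all $v_\perp$.

The corresponding entries of $M$ vanish, and $\|(\mathcal A^*-\mathcal B^*)v_\perp\|_F\le2\|v_\perp\|$. After increasing $k_0$, we get
$$\|(\mathcal A^*v)\Pi_k\|_F\ge\tfrac c2\sqrt k\,\|v_\perp\|.$$
By (2), $\|M\Pi_k\|_F^2\ge\kappa^2k/10$. The triangle inequality and (1) therefore give
$$\|(\mathcal A^*v)\Pi_k\|_F\ge\kappa\sqrt{k/10}\,|\beta|-K\sqrt k\,\|v_\perp\|.$$
Together, these inequalities bound both $\sqrt k\|v_\perp\|$ and $\sqrt k|\beta|$ by a constant times the left side. ∎

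### A.3 Proof of Lemma 2

By Lemma 1, for $s\ge0$,
$$\tfrac1{10}d\alpha^2e^{2\kappa s}\le\tau(s)\le d\alpha^2e^{2Ks}.\tag{7}$$

**(1)** The eigenvalues $\lambda_j\ge\kappa$ contribute at most $e^{-2\kappa(s-s')}\tau(s)$ to $\tau(s')$. By (7), the others contribute at most $d\alpha^2e^{2\kappa s'}\le10e^{-2\kappa(s-s')}\tau(s)$. The Frobenius bound follows from $\|Z(s)\|_F^2=\alpha^2\tau(2s)$.

**(2)** Admissibility and (7) give $s\asymp\log d$. Clearly $\ell+b\le\tau\le r\ell+b$.

For $s\asymp\log d$, errors of size $O(d^{-1/3})$ in the eigenvalues change the exponentials by factors $1+o(1)$. The semicircle density vanishes like a square root at $2$, so
$$\sum_{j\le d}e^{2\kappa s\chi_j}\asymp d\int e^{2\kappa sx}\,d\mu_{sc}(x)\asymp d\,s^{-3/2}e^{4\kappa s}\asymp De^{4\kappa s}.$$
Removing $r$ terms, each at most $e^{4\kappa s}$, does not change this order. Hence
$$b(s)\asymp\alpha^2De^{4\kappa s},\qquad\ell(s)\asymp\alpha^2e^{2\kappa\rho s}.$$
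Since $\rho$ is bounded, eliminating $s$ gives $\ell\asymp\Lambda b^{\rho/2}$. The same estimates at $2s$ give $\|Z(s)\|_F^2\asymp\ell(s)^2+b(s)^2/D$.

**(3)** We have $h'=2\operatorname{tr}(M^2Z)>0$, $h(0)=o(1)$, and $h(s)\to\infty$ as $s\to\infty$. So $s_\infty>0$ exists. Also $\tau(s_\infty)\ge\|z\|/K$, and then (7) gives $s_\infty\gtrsim\log d$.

Let $L=\log(22)/(2\kappa)$. By convexity of $\tau$ and part (1),
$$2\|z\|=\tau'(s_\infty)\ge\frac{\tau(s_\infty)-\tau(s_\infty-L)}L\ge\frac{\tau(s_\infty)}{2L}.$$
Hence $\tau(s_\infty)\asymp1$. ∎

### A.4 Proof of Lemma 3

We combine the Dyson series with Hölder's inequality, as in the perturbation theory of Gibbs semigroups (see Zagrebnov, 2019). Put $s=s_t$ and $\bar U=\alpha e^{sM}$. Iterating Duhamel's formula gives
$$U_t-\bar U=\alpha\sum_{k\ge1}\int_{0<t_1<\dots<t_k<t}e^{\delta_kM}E_{t_k}e^{\delta_{k-1}M}\cdots E_{t_1}e^{\delta_0M}\,dt_1\cdots dt_k.$$
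Here the $\delta_j\ge0$ are the successive increments of $s_{t'}$, and they sum to $s$.

Apply Hölder's inequality with exponents $ps/\delta_j$. Since $\|e^{\delta_jM}\|_{ps/\delta_j}=\|e^{sM}\|_p^{\delta_j/s}$, the integrand has Schatten $p$-norm at most $\|e^{sM}\|_p\prod_j\|E_{t_j}\|$. This bound is immediate when $s=0$. Summing over $k$,
$$\|U_t-\bar U\|_p\le(e^{\eta_t}-1)\|\bar U\|_p.\tag{8}$$
The first claim follows from
$$\|X_t-Z(s)\|_p\le\|U_t-\bar U\|_{2p}\big(\|U_t\|_{2p}+\|\bar U\|_{2p}\big),\qquad\|\bar U\|_{2p}^2=\|Z(s)\|_p.$$

The exterior square $\wedge^2U_t$ solves an equation of the same form on $\wedge^2\mathbb R^d$. There $M$ is replaced by the symmetric operator $M\otimes I+I\otimes M$, and the perturbation has norm at most $2\|E_t\|$. The proof of (8) therefore gives $\|\wedge^2U_t\|_F\le e^{2\eta_t}\|\wedge^2\bar U\|_F$. Since $\|\wedge^2U\|_F^2=\mathsf e_2(UU^\top)$, the second claim follows. ∎

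## B Proof of Theorem 2

Use the subscript $b$ for the parameters of bias training. We have $\theta_b=\sqrt{2n/d}$ and $\theta=\theta_b/\sqrt{1+\nu^2}\ge\theta_0$. Hence $\rho_b-\rho\asymp\nu^2$. For every admissible $\alpha$,
$$\log\frac{\Lambda_b}\Lambda=\frac{\rho_b-\rho}2\log\frac1{\alpha^2D}\asymp\nu^2\log d.\tag{9}$$

**Sufficiency.** Suppose that $\nu^2\log d\to\infty$. Put $\bar\rho=(\rho+\rho_b)/2$ and choose
$$\alpha^2=D^{-\bar\rho/(\bar\rho-2)}.$$
This choice is admissible and gives $\Lambda\Lambda_b=1$. By (9), $\Lambda=1/\Lambda_b\le d^{-c\nu^2}\to0$. We now treat the three runs, decreasing $c$ when necessary.

*Standard training.* Theorem 1(a) gives $\sup_t\|X_t\|_F\lesssim\Lambda+D^{-1/2}$. Hence $\sup_t|\mathrm{ER}(t)-1|\le d^{-c\nu^2}$.

*Bias training.* Theorem 1(c) applies with zero noise and $B=\Lambda_b^{-2/\rho_b}\le d^{-c\nu^2}$. At $T=T_{0,b}+B^{-1/2}$, it gives $\mathrm{BER}(T)\lesssim B^2$. This yields the stated bounds on both $T$ and $\mathrm{BER}(T)$.

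*Variance training.* The rescaled factor $\nu^{-1/2}U^v_{t/\nu}$ follows the flow with labels $\varepsilon/\nu$ and initialization scale $\alpha/\sqrt\nu$. This scale is admissible, since $(\log d)^{-1/2}\le\nu\le1$ for large $d$. Theorem 1(a) with $X^\star=0$ gives $\sup_t\mathrm{VER}(t)\asymp\nu^2/D$.

Each conclusion holds w.h.p., so all three hold together w.h.p.

**Necessity.** Suppose that the decomposition fails completely at an admissible $\alpha$. Then $\Lambda\to0$, since otherwise Theorem 1(b) would apply to standard training along a subsequence.

If $\nu^2\log d$ were bounded along a subsequence, (9) would give $\Lambda_b\to0$ along it. Theorem 1(a) would then give $\sup_t|\mathrm{BER}(t)-1|\to0$ in probability along that subsequence. This contradicts $\mathrm{BER}(T)\to0$. ∎
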